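\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Unknown merging of variables: black-box optimization of functions with dominant blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unknown merging of variables}
\institute{}
\maketitle

\begin{abstract}
Merging variables lets a search algorithm reassign a block of at most $l$ out of $n$ Boolean variables in one move. We determine the cost of not knowing the right blocks, for the functions that one pass over these blocks maximizes from every starting point. No additive structure is assumed, and all variables may interact.

If each block has a value that is strictly best whatever the other variables are, then the maximum can be found with $O(3^l\,l\,n\log n)$ comparisons, or by a randomized algorithm in time $2^{O(l)}n^2\log^{O(1)}n$. This is polynomial for $l=O(\log n)$, although identifying even one block can take $\Omega\big(\binom{n-1}{l-1}\big)$ evaluations. If the value is guaranteed to be best only while the preceding blocks contain at most $\rho$ wrong bits, then the required number of evaluations is $\max\{2,n/(\rho+l)\}^l$, up to a factor $2^{O(l)}n^{O(1)}$.

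The main tool applies to every pseudo-Boolean function. It accepts a value of a variable that belongs to a strictly dominant assignment of at most $l$ variables, and rejects a value that contradicts a weakly dominant one. For $n\ge 2l$ the query complexity of this task is $3^l$, up to factors polynomial in $l$ and $\log n$.
\end{abstract}

\section{Basic notions and methods}

We consider maximization of a pseudo-Boolean function $f:\{0,1\}^n\to\mathbb{R}$ of the variables $X=\{x_1,\ldots,x_n\}$, which we identify with their indices. We write $|\gamma|$ for the number of ones in a point $\gamma$, $\gamma_B$ for its restriction to $B\subseteq X$, and $\mathbf{1}_B$ for the indicator vector of $B$. The Hamming distance is $d_H$. The expression $\mathbb{I}\{\cdot\}$ equals $1$ if the enclosed condition holds, and $0$ otherwise.

The function is a black box. An \emph{evaluation} returns $f(\gamma)$. A \emph{comparison} returns the sign of $f(\gamma)-f(\gamma')$; it costs two evaluations, and we charge $O(n)$ time for it. All our algorithms use only comparisons. All our lower bounds hold for randomized algorithms that use evaluations.

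Following Semenov \cite{Semenov}, a \emph{merging mapping} is a surjection $\mu:X\to\{y_1,\ldots,y_r\}$ (we also allow $r=n$). Its \emph{blocks} are the sets $X_j=\mu^{-1}(y_j)$, and its \emph{order} is the size of the largest block. The neighbors of a point are obtained by reassigning one block. A \emph{pass} treats $j=1,\ldots,r$ in turn and gives $X_j$ a best assignment, with the other variables fixed. For order $l$ a pass takes at most $r2^l$ comparisons.

The hill climbing algorithm of \cite{Semenov} chooses $\mu$ at random. A random mapping can be far worse than a well-chosen one.

\begin{example}
Let $|B|=l$ and $f(\gamma)=-|\gamma|+(l+1)\,\mathbb{I}\{\gamma_B=1\ldots1\}$. If $B$ is a block of $\mu$, one pass finds the maximum $\mathbf{1}_B$. This is the only point better than $0\ldots0$. Now draw $\mu$ from any distribution invariant under permutations of $X$, with neighborhoods of at most $N$ points. By symmetry, $\mathbf{1}_B$ is a neighbor of $0\ldots0$ with probability at most $N/\binom nl$.
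\end{example}

We ask whether the benefit of the best merging mapping can be had without knowing that mapping. The following definitions describe the functions for which this benefit is greatest.

\begin{definition}
A \emph{pattern} is a pair $h=(B,a)$, where $\emptyset\ne B\subseteq X$ and $a\in\{0,1\}^B$. Its size is $|B|$. The point $\gamma[h]$ is obtained from $\gamma$ by replacing $\gamma_B$ with $a$.
\end{definition}

\begin{definition}\label{def:solv}
Let $\rho\in\{0,1,2,\ldots\}\cup\{\infty\}$. A function $f$ is \emph{$(\mu,\rho)$-solvable} if there is a point $\alpha^*$ whose patterns $h_j=(X_j,\alpha^*_{X_j})$, $j=1,\ldots,r$, have the following property. Whenever $\gamma[h_j]\neq\gamma$ and $\gamma$ differs from $\alpha^*$ in at most $\rho$ variables of $X_1\cup\ldots\cup X_{j-1}$, we have $f(\gamma[h_j])>f(\gamma)$.
\end{definition}

Applying $h_1,\ldots,h_r$ in turn shows that $\alpha^*$ is the unique global maximum. For $\rho=0$ the definition says exactly that one pass leads to $\alpha^*$ from every starting point, however ties are broken. A larger $\rho$ means that each step of the pass tolerates $\rho$ earlier mistakes. For $\rho=\infty$, correcting a block is always an improvement.

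\begin{example}\label{ex:rich}
Let $J(\gamma)$ be the set of blocks on which $\gamma$ agrees with $\alpha^*$. Let $\Phi$ be an integer-valued set function that is strictly increasing under inclusion, and let $g:\{0,1\}^n\to[0,1)$ be arbitrary. Then $f(\gamma)=\Phi(J(\gamma))+g(\gamma)$ is $(\mu,\infty)$-solvable. Its degree can be $n$, and the ranking of the wrong values of a block can depend on all the other variables.
\end{example}

Our main result, Corollary~\ref{cor:main}, gives the complexity of maximizing $(\mu,\rho)$-solvable functions with unknown $\mu$ of order at most $l$, up to a factor $2^{O(l)}n^{O(1)}$. Throughout, $l$ and $\rho$ are known to the algorithm.

\section{The dominance test}

In this section and the next, $f$ is arbitrary.

\begin{definition}
A pattern $h=(B,a)$ is \emph{weakly $\rho$-dominant at a point $\alpha$} if $f(\gamma[h])\ge f(\gamma)$ for every $\gamma$ that differs from $\alpha$ in at most $\rho$ coordinates outside $B$. It is \emph{strictly $\rho$-dominant at $\alpha$} if, in addition, the inequality is strict for all such $\gamma$ with $\gamma[h]\ne\gamma$. For $\rho=\infty$ the point $\alpha$ plays no role.
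\end{definition}

\begin{definition}\label{def:test}
A \emph{dominance test} of order $l$ and radius $\rho$ receives a point $\alpha$, an index $i$ and a bit $b$. It has two obligations:
\begin{enumerate}[label=\alph*.]
\item to accept if some pattern of size at most $l$ that sets $x_i=b$ is strictly $\rho$-dominant at $\alpha$;
\item to reject if some pattern of size at most $l$ that sets $x_i=1-b$ is weakly $\rho$-dominant at $\alpha$.
\end{enumerate}
In all other cases either answer is allowed.
\end{definition}

One test thus concerns all merging mappings of order at most $l$ at once. It does not have to exhibit a pattern, which is essential by Theorem~\ref{th:lower}b below.

For $\rho>2l$ put
\[
\kappa=\max\Big\{2,\frac{n}{\rho-2l}\Big\},\qquad \Lambda=(1+\kappa)^{l-1}.
\]
In particular, $\Lambda=3^{l-1}$ for $\rho=\infty$. We first show that a single comparison can refute a large share of the candidate patterns.

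\begin{lemma}\label{lem:pair}
Let $\rho>2l$. Let $P$ and $Q$ be nonempty families of patterns of size at most $l$ that set $x_i=b$ and $x_i=1-b$, respectively. There are distinct points $\gamma,\gamma'$ within distance $\rho$ of $\alpha$ such that $\gamma'[g]=\gamma$ for at least a fraction $1/(5\Lambda)$ of the patterns $g\in P$, and $\gamma[g']=\gamma'$ for at least a fraction $1/(5\Lambda)$ of the patterns $g'\in Q$.
\end{lemma}

\begin{proof}
Obtain $\zeta$ from $\alpha$ by flipping each bit independently with probability $1/\kappa$. Independently choose uniform $h\in P$ and $h'\in Q$, and put
\[
\gamma=\zeta[h'][h],\qquad \gamma'=\zeta[h][h'].
\]
These points differ in coordinate $i$, and $\gamma[h']=\gamma'$, $\gamma'[h]=\gamma$. A binomial distribution with an integer mean has that mean as its median \cite{KB}. Since $n/\kappa\le\rho-2l$, we have $d_H(\zeta,\alpha)\le\rho-2l$ with probability at least $1/2$. In this case both points are within distance $\rho$ of $\alpha$.

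Now fix $h'=(B',a')$. For a point $\xi$ with $\xi_i=b$ define
\[
D(\xi)=\{j\in B':\xi_j\ne a'_j\},\qquad
\pi(\xi)=\Pr\{\zeta\text{ agrees with }\xi\text{ outside }B'\},
\]
and let $\nu(\xi)$ be the fraction of $g\in P$ with $\xi[h'][g]=\xi$. Note that $i\in D(\xi)$.

Suppose that $h=(B,a)$ and $\gamma=\xi$. Then $h$ is among the patterns counted by $\nu(\xi)$. Also $D(\xi)\subseteq B\cap B'$, so $|B\setminus B'|\le l-|D(\xi)|$. Finally, $\zeta$ agrees with $\xi$ outside $B\cup B'$. Each bit of $\zeta$ takes each value with probability at least $1/\kappa$. Therefore
\[
\Pr\{\gamma=\xi\mid h'\}\le\nu(\xi)\,\kappa^{\,l-|D(\xi)|}\,\pi(\xi).
\]
The numbers $\pi(\xi)$ sum to $1$ over the points with a given set $D(\xi)$. Hence
\[
\Pr\Big\{\nu(\gamma)<\frac1{5\Lambda}\;\Big|\;h'\Big\}
\le\frac1{5\Lambda}\sum_{D:\,i\in D\subseteq B'}\kappa^{\,l-|D|}
=\frac{\kappa^{l-1}(1+1/\kappa)^{|B'|-1}}{5\Lambda}\le\frac15 .
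\]
So the requirement on $P$ fails with probability at most $1/5$. By symmetry the same holds for $Q$. As $\frac12+\frac15+\frac15<1$, some outcome meets all the requirements. \qed
\end{proof}

The lemma gives the following elimination algorithm.

\begin{enumerate}
\item[] \textbf{Input}: $\alpha$, $i$, $b$;
\item let $P$ and $Q$ consist of all patterns of size at most $l$ that set $x_i=b$ and $x_i=1-b$, respectively;
\item take $\gamma,\gamma'$ from Lemma~\ref{lem:pair} and compare them;
\item if $f(\gamma)\le f(\gamma')$, delete from $P$ every $g$ with $\gamma'[g]=\gamma$; otherwise delete from $Q$ every $g'$ with $\gamma[g']=\gamma'$;
\item if both families are nonempty, return to step 2;
\item[] \textbf{Output}: accept if $Q=\emptyset$, reject if $P=\emptyset$.
\end{enumerate}

\begin{theorem}\label{th:query}
For $\rho>2l$ this algorithm is a deterministic dominance test. It makes at most $10\,l\,(1+\kappa)^{l-1}\ln(2n)$ comparisons.
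\end{theorem}

\begin{proof}
Step 3 never deletes a strictly dominant pattern from $P$ or a weakly dominant pattern from $Q$. Exactly one family is empty at the end, so both obligations are met. Initially each family has at most $(2n)^{l-1}$ members. Each comparison multiplies the size of one of them by at most $1-1/(5\Lambda)$. Thus there are at most $2\big(5\Lambda(l-1)\ln(2n)+1\big)\le10\,l\Lambda\ln(2n)$ comparisons. \qed
\end{proof}

In particular, for $\rho>2l$ the two cases of Definition~\ref{def:test} never occur together. Next we show that the base $1+\kappa$ is essentially optimal. All our lower bounds use the following standard observation.

\begin{lemma}\label{lem:plant}
Let a random function $f$ agree with a fixed function $f_0$ outside a random set $Z$, and let each point belong to $Z$ with probability at most $p$. With probability at least $1-Np$, an algorithm limited to $N$ evaluations avoids $Z$ and has the same run on $f$ as on $f_0$, given the same random bits.
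\end{lemma}

\begin{proof}
Fix the random bits. The run on $f_0$ evaluates a fixed set of at most $N$ points. This set meets $Z$ with probability at most $Np$. Otherwise the two runs coincide. \qed
\end{proof}

\begin{theorem}\label{th:testlower}
Let $n\ge2l$ and $\kappa'=\max\{2,(n-l)/(\rho+l)\}$. A dominance test of order $l$ and radius $\rho$ with error probability at most $1/3$ needs at least $(1+\kappa')^{l-1}/(3l)$ evaluations in the worst case.
\end{theorem}

\begin{proof}
Take $\alpha=0\ldots0$, $i=1$, $b=0$ and $L=\{1,\ldots,l\}$. For $f_0(\gamma)=\mathbb{I}\{\gamma_L=0\ldots0\}$ the pattern $(L,0\ldots0)$ is strictly dominant, so the test must accept.

By the binomial theorem there is $d\in\{1,\ldots,l\}$ with
\[
\binom{l-1}{d-1}(\kappa')^{l-d}\ge\frac{(1+\kappa')^{l-1}}{l}.
\]
Choose $D$ uniformly among the $d$-element subsets of $L$ that contain $1$. Independently choose a set $C\subseteq X\setminus L$ of size $l-d$ and $c\in\{0,1\}^C$ as follows. If $\kappa'=2$, then $C$ is fixed and $c$ is uniform. Otherwise $C$ is uniform and $c=1\ldots1$.

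Let $Z$ consist of the points $\gamma$ whose set of ones inside $L$ is $D$, which satisfy $\gamma_C=c$, and which have at most $\rho+l$ ones outside $L$. For a fixed point with the last property, $\Pr\{\gamma_C=c\}\le(\kappa')^{-(l-d)}$ in both cases. So each point lies in $Z$ with probability at most $p=l/(1+\kappa')^{l-1}$.

Let $f$ equal $1$ on $Z$ and $f_0$ elsewhere. Let $h$ be the pattern of size $l$ that assigns ones to $D$ and $c$ to $C$. Consider $\gamma$ with at most $\rho$ ones outside $D\cup C$. If $f(\gamma)=1$, then $\gamma$ vanishes on $L\setminus D$, so $\gamma[h]\in Z$ and $f(\gamma[h])=1$. Thus $h$ is weakly $\rho$-dominant at $\alpha$. It sets $x_1=1$, so the test must reject $f$.

The acceptance probabilities on $f_0$ and $f$ differ by at least $1/3$. By Lemma~\ref{lem:plant}, $Np\ge1/3$. \qed
\end{proof}

For $\rho=\infty$ and $n\geq 2l$, both bounds have base $3$ and differ by a factor $O(l^2\log n)$. The gap is also $O(l^2\log n)$ for $4l^2\le\rho\le n$, because then $\kappa/\kappa'=1+O(1/l)$.

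\section{Combining the dominance test with Fourier analysis}

The elimination algorithm makes few comparisons, but it stores all the candidate patterns. We now replace these families with a single sparse polynomial, and obtain a test that is also fast.

In this section $z$ is uniform in $\{-1,1\}^m$, and $k\ge1$ is an integer. Every real function on this cube has an expansion $\varphi=\sum_T\hat\varphi(T)\chi_T$, where $\chi_T(z)=\prod_{j\in T}z_j$ and $\sum_T\hat\varphi(T)^2=E[\varphi^2]$. Its derivative with respect to a set $S$ of coordinates is
\[
\partial_S\varphi=\sum_{T\supseteq S}\hat\varphi(T)\,\chi_{T\setminus S}.
\]
A value of $\partial_S\varphi$ is a signed average of $2^{|S|}$ values of $\varphi$. Expectations are estimated by sampling. By Hoeffding's inequality, the mean of a variable bounded by $R$ can be estimated within $\theta$, with failure probability $\eta$, from $O(R^2\theta^{-2}\log(2/\eta))$ samples.

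We need a version of the Goldreich--Levin algorithm \cite{GL,KM} whose number of queries is polylogarithmic in $m$. Results of this kind are known \cite{Feldman}; we include a proof.

\begin{lemma}\label{lem:heavy}
Let $|\varphi|\le1$ and $0<\tau,\eta<1$. Using $(2^k/\tau)^{O(1)}\log^2(2m/\eta)$ values of $\varphi$, one can compute a list of $(2^k/\tau)^{O(1)}$ sets which, with probability at least $1-\eta$, contains every $T$ with $|T|\le k$ and $|\hat\varphi(T)|\ge\tau$. The running time is $(2^k/\tau)^{O(1)}m\log^{O(1)}(2m/\eta)$.
\end{lemma}

\begin{proof}
For sets $U,J$ of coordinates put
\[
W(U,J)=\sum_{T\supseteq U,\ (T\setminus U)\cap J\ne\emptyset}2^{-|T\setminus U|}\,\hat\varphi(T)^2 .
\]
Let $\psi=\partial_U\varphi$. Obtain $z'$ from $z$ by changing each sign with probability $1/4$, and obtain $z''$ from $z'$ by resampling the coordinates in $J$ uniformly. Expanding $\psi$ gives $W(U,J)=E[\psi(z)(\psi(z')-\psi(z''))]$. So $W(U,J)$ can be estimated within $\theta/4$, where $\theta=2^{-k}\tau^2$.

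Form a binary tree of intervals by repeatedly halving $\{1,\ldots,m\}$. Start with the list $\{\emptyset\}$. For each listed $U$ with $|U|<k$, search the tree from the root. Call $(U,J)$ \emph{active} if its estimate is at least $\theta/2$, and visit the children of $J$ only in that case. If $(U,\{j\})$ is active, add $U\cup\{j\}$ to the list.

Assume that all estimates are accurate. Let $T$ be a required set, let $U\subsetneq T$ be listed, and let $j\in T\setminus U$. Every interval $J\ni j$ has $W(U,J)\ge\theta$, so $U\cup\{j\}$ is listed. By induction $T$ is listed.

To bound the work, let $\mathcal J$ be a family of disjoint intervals. Since $2^{|U|}\le4^k2^{-|U|}$ for $|U|<k$,
\begin{align*}
\sum_{|U|<k}\sum_{J\in\mathcal J}W(U,J)
&\le\sum_T\hat\varphi(T)^2\,|T|\,2^{-|T|}\sum_{U\subseteq T}4^k2^{-|U|}\\
&=4^k\sum_T\hat\varphi(T)^2\,|T|\,(3/4)^{|T|}\le2\cdot4^k.
\end{align*}
An active pair has $W\ge\theta/4$. Hence at most $8\cdot4^k/\theta$ pairs are active at each depth, and at most this many are active at the leaves. So the list has $O(4^k/\theta)$ members and $O(4^k\theta^{-1}\log(2m))$ estimates are made. We stop the search if either bound is exceeded. A union bound over the estimates completes the proof. \qed
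\end{proof}

The next definition isolates the property of dominant patterns that we will use. Put $K=2^k$ and $\varepsilon=K^{-16}$.

\begin{definition}
A \emph{face coloring} is a function $w(S,z)\in\{0,1\}$, defined for $|S|\le k$, that does not depend on $z_S$. A subcube $\{z:z_A=s\}$ with $|A|\le k$ is a \emph{$c$-certificate} for $w$ if all but at most a fraction $\varepsilon$ of its points $z$ satisfy $w(S,z)=c$ for every $S\subseteq A$.
\end{definition}

We will find the color of a certificate without finding the certificate. For polynomials $p,q$ of degree at most $k$ and $c\in\{0,1\}$, define
\[
\langle p,q\rangle_c=\sum_{|S|\le k}E\big[\mathbb{I}\{w(S,z)=c\}\,\partial_Sp(z)\,\partial_Sq(z)\big],
\qquad \|p\|_c^2=\langle p,p\rangle_c .
\]
Both forms are positive semidefinite. Their sum gives a norm that does not depend on $w$:
\[
\|p\|^2=\|p\|_0^2+\|p\|_1^2=\sum_T2^{|T|}\hat p(T)^2.
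\]
An \emph{atom} is the constant polynomial $1$ or a polynomial $1\pm K\chi_T$ with $1\le|T|\le k$. Each atom $u$ has $E[u]=1$ and $\|u\|^2\le1+K^3\le 2K^3$.

\begin{lemma}\label{lem:poly}
\begin{enumerate}[label=\alph*.]
\item For all $p,q$ of degree at most $k$,
\[
|E[p]\,E[q]|\le\|p\|_0\|q\|_0+\|p\|_1\|q\|_1.
\]
\item If $w$ has a $c$-certificate, then some convex combination $q$ of atoms satisfies $\|q\|\le K$ and $\|q\|_{1-c}\le\sqrt\varepsilon\,K$.
\end{enumerate}
\end{lemma}

\begin{proof}
a. By orthonormality of the functions $\chi_T$,
\begin{equation}\label{eq:identity}
\sum_S(-1)^{|S|}E[\partial_Sp\,\partial_Sq]
=\sum_T\hat p(T)\hat q(T)\sum_{S\subseteq T}(-1)^{|S|}=E[p]\,E[q].
\end{equation}
Split the left side according to the value of $w(S,z)$, and apply the Cauchy--Schwarz inequality to each part.

b. Let $\{z:z_A=s\}$ be the certificate, and let $q=\prod_{j\in A}(1+s_jz_j)$. Give weight $1/K$ to the atom $1+K\chi_T(s)\chi_T$ for each nonempty $T\subseteq A$. Give the remaining weight to the atom $1$. This convex combination equals $q$. Moreover, $\|q\|^2=3^{|A|}\le K^2$.

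The derivative $\partial_Sq$ vanishes unless $S\subseteq A$. For $S\subseteq A$, its square equals $4^{|A\setminus S|}$ when $z$ agrees with $s$ on $A\setminus S$, and $0$ otherwise. Since $w(S,z)$ does not depend on $z_S$,
\[
\|q\|_{1-c}^2=\sum_{S\subseteq A}2^{|A\setminus S|}\Pr\{w(S,z)\ne c\mid z_A=s\}
\le\varepsilon\,3^{|A|}\le\varepsilon K^2.
\]
This proves part b. \qed
\end{proof}

The following algorithm tries to build a sum of atoms whose mean is large and whose seminorm $\|\cdot\|_1$ is small. We will see that a $0$-certificate makes this possible, while a $1$-certificate prevents it.

\begin{enumerate}
\item[] \textbf{Input}: access to a face coloring $w$;
\item set $p=0$ and $M=13K^5$, and repeat steps 2--4 $M$ times;
\item for each set $S$ contained in a monomial of $p$, put $\varphi_S(z)=w(S,z)\,\partial_Sp(z)$; use Lemma~\ref{lem:heavy} to get a list containing all $U$ with $|U|\le k$ and $|\hat\varphi_S(U)|\ge K^{-2}$;
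\item take as candidates the atom $1$ and the atoms $1\pm K\chi_{S\cup U}$, where $U$ is listed for $S$ and $1\le|S\cup U|\le k$; estimate $\langle p,u\rangle_1$ within $1$ for each candidate $u$;
\item if some candidate $u$ has an estimate at most $3$, replace $p$ with $p+u$; otherwise stop;
\item[] \textbf{Output}: $0$ if $M$ atoms have been added, and $1$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:color}
If $w$ has a $c$-certificate, the algorithm returns $c$ with probability at least $1-\eta$. It uses $2^{O(k)}\log^2(2m/\eta)$ values of $w$ and runs in time $2^{O(k)}m\log^{O(1)}(2m/\eta)$.
\end{lemma}

\begin{proof}
The polynomial $p$ is a sum of at most $M$ atoms. So step 2 involves at most $MK$ sets $S$, and $|\varphi_S|\le M(K+1)$. After dividing $\varphi_S$ by this bound, we apply Lemma~\ref{lem:heavy} with $1/\tau=M(K+1)K^2$. Step 3 has $2^{O(k)}$ candidates. For each of them $\langle p,u\rangle_1$ is a sum of at most $K$ expectations of variables bounded by $2^{O(k)}$. Giving each list and each estimate failure probability $\eta/2^{O(k)}$ yields the stated costs. From now on assume that none of them fails.

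An added atom has $\langle p,u\rangle_1\le4$, so it increases $\|p\|_1^2$ by at most $8+2K^3\le3K^3$. Throughout the run, therefore,
\begin{equation}\label{eq:inv}
\|p\|_1\le\sqrt{3K^3M},\qquad \|p\|_0\le\|p\|\le M\sqrt{2K^3}.
\end{equation}
Let $q$ be given by Lemma~\ref{lem:poly}b. Note that $E[q]=1$.

Suppose that $c=1$. If $M$ atoms were added, then $E[p]=M$. Lemma~\ref{lem:poly} and \eqref{eq:inv} would give
\[
M\le M\sqrt{2K^3}\cdot\sqrt\varepsilon\,K+\sqrt{3K^3M}\cdot K\le\frac M2+\sqrt{3K^5M}.
\]
This implies $M\le12K^5$, which is false. So the output is $1$.

Suppose that $c=0$. At every iteration
\[
\langle p,q\rangle_1\le\sqrt{3K^3M}\cdot\sqrt\varepsilon\,K=\sqrt{39K^{-6}}<1.
\]
As $q$ is a convex combination of atoms, some atom $u$ has $\langle p,u\rangle_1<1$. If $\langle p,1\rangle_1\le2$, the candidate $1$ qualifies in step 4. Otherwise $u=1\pm K\chi_T$ for a set $T$ with
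\[
\frac1K<|\langle p,\chi_T\rangle_1|=\Big|\sum_{S\subseteq T}\hat\varphi_S(T\setminus S)\Big|,
\]
where $\varphi_S=w(S,\cdot)\,\partial_Sp$. Hence $|\hat\varphi_S(T\setminus S)|>K^{-2}$ for some $S\subseteq T$. In particular $\partial_Sp\ne0$, so $S$ is contained in a monomial of $p$, and $T\setminus S$ is listed for $S$. Thus $u$ is a candidate, and it qualifies. The algorithm never stops early, and the output is $0$. \qed
\end{proof}

\begin{theorem}\label{th:time}
For $\rho>2l$ there is a randomized dominance test with error probability at most $\eta$ that makes $\kappa^{O(l)}\log^2(2n/\eta)$ comparisons and runs in time $\kappa^{O(l)}n\log^{O(1)}(2n/\eta)$.
\end{theorem}

\begin{proof}
First let $\rho<\min\{n,32l\}$. There are at most $(2en/l)^l$ patterns. Strict dominance of each can be checked directly with $2^l(en/\rho)^\rho$ comparisons. Since $n/\rho\le\kappa$ and $n/l\le32\kappa$, the total is $\kappa^{O(l)}$. Accept exactly when a strictly dominant pattern sets $x_i=b$. This is correct because the two cases of Definition~\ref{def:test} exclude each other.

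In the remaining cases put $t=1$ if $\rho\ge n$, and $t=\lceil2\log_2(en/\rho)\rceil$ if $32l\le\rho<n$. Let $m=tn$ and $k=tl$, so that $2^k=\kappa^{O(l)}$. Give each variable $x_j$ its own group of $t$ coordinates of $z$. Define the point $\gamma(z)$ by flipping $\alpha_j$ exactly when all coordinates of the group of $x_j$ equal $-1$.

For uniform $z$ these flips are independent and have probability $\delta=2^{-t}$. If $\rho\ge n$, there are never more than $\rho$ flips. Otherwise $en/\rho\le\delta^{-1/2}$, and more than $\rho$ flips occur with probability at most
\begin{equation}\label{eq:tail}
\binom n\rho\delta^\rho\le\Big(\frac{en\delta}{\rho}\Big)^\rho\le\delta^{\rho/2}\le\delta^{16l}=\varepsilon .
\end{equation}

For $|S|\le k$, form the set $F(S,z)\subseteq\{0,1\}^n$ by taking $\gamma(z')$ for all $z'$ that agree with $z$ outside $S$, and then setting $x_i$ in both ways. Put $w(S,z)=0$ if all maximizers of $f$ on $F(S,z)$ have $x_i=b$, and $w(S,z)=1$ otherwise. This is a face coloring. One of its values costs at most $2^{k+1}$ comparisons.

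Let $h=(B,a)$ be a pattern as in Definition~\ref{def:test}. Let $A$ be the union of the groups of the variables in $B$, so $|A|\le k$. Choose $s$ such that $z_A=s$ implies $\gamma(z)_B=a$. By \eqref{eq:tail}, for all but at most a fraction $\varepsilon$ of the points $z$ with $z_A=s$, the point $\gamma(z)$ differs from $\alpha$ in at most $\rho$ coordinates outside $B$. Take such a $z$ and any $S\subseteq A$. Then $\gamma(z)\in F(S,z)$, and $\xi[h]=\gamma(z)$ for every $\xi\in F(S,z)$.

If $h$ is strictly dominant and $a_i=b$, then $\gamma(z)$ is the only maximizer on $F(S,z)$. So the subcube is a $0$-certificate. If $h$ is weakly dominant and $a_i=1-b$, then $\gamma(z)$ is one of the maximizers. So the subcube is a $1$-certificate. It remains to apply Lemma~\ref{lem:color} and to accept when the output is $0$. \qed
\end{proof}

\section{Combining the dominance test with local search}

We return to $(\mu,\rho)$-solvable functions. In place of traversing the neighborhood defined by one merging mapping, we use the following \emph{universal step}.

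\begin{enumerate}
\item[] \textbf{Input}: a point $\alpha$;
\item for each $i$, run a dominance test of order $l$ and radius $\rho$ on $(\alpha,i,1)$;
\item set $\alpha'_i=1$ if the test accepts, and $\alpha'_i=0$ otherwise;
\item[] \textbf{Output}: the point $\alpha'$.
\end{enumerate}

Strict dominance implies weak dominance. So for any $f$ and $\rho>2l$, if the tests make no errors, $\alpha'$ agrees with every pattern of size at most $l$ that is strictly $\rho$-dominant at $\alpha$.

\begin{theorem}\label{th:opt}
Let $\mu$ be an unknown merging mapping of order at most $l$. The maximum of $f$ can be found with
\begin{enumerate}[label=\alph*.]
\item $n$ dominance tests of radius $\infty$, if $f$ is $(\mu,\infty)$-solvable;
\item $n^2$ dominance tests of radius $\rho$, if $f$ is $(\mu,\rho)$-solvable and $\rho>2l$;
\item $2n^2$ dominance tests of radius $\infty$, if $f$ is $(\mu,0)$-solvable and all the patterns $h_j$ of Definition~\ref{def:solv} are weakly $\infty$-dominant.
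\end{enumerate}
In particular, in case a there is a deterministic algorithm with $O(3^l\,l\,n\log (2n))$ comparisons. There is also a randomized one with $2^{O(l)}n\log^2(2n)$ comparisons, running time $2^{O(l)}n^2\log^{O(1)}(2n)$ and failure probability at most $1/(3n)$.
\end{theorem}

\begin{proof}
a. All the patterns $h_j$ are strictly $\infty$-dominant, so one universal step returns $\alpha^*$.

b. Suppose that $\alpha$ agrees with $\alpha^*$ on $X_1,\ldots,X_{j-1}$. Then $h_1,\ldots,h_j$ are strictly $\rho$-dominant at $\alpha$, so $\alpha'$ agrees with $\alpha^*$ on $X_1,\ldots,X_j$. Hence $n\ge r$ universal steps lead from any point to $\alpha^*$.

c. We fix the variables one at a time. Suppose that the variables fixed so far have their values from $\alpha^*$. Regard $f$ as a function of the remaining variables, and test both values of each of them. Every remaining variable belongs to the restriction of some $h_j$, and this restriction is weakly dominant. So no wrong value is accepted. For the first block that contains a remaining variable, the restriction of $h_j$ is strictly dominant. So some value is accepted. Fix it and continue.

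The final claims follow from Theorem~\ref{th:query}, and from Theorem~\ref{th:time} with $\eta=1/(6n^3)$. This value of $\eta$ gives total failure probability at most $1/(3n)$ in all three cases. \qed
\end{proof}

Case c permits plateaus. For example, it covers the function that counts the leading correct blocks. The next theorem shows that the dependence on $\rho$ in case b is necessary. It also shows that case a cannot be obtained by first learning $\mu$.

\begin{theorem}\label{th:lower}
Consider algorithms that succeed with probability at least $2/3$.
\begin{enumerate}[label=\alph*.]
\item Let $l\le n$ and $\kappa_*=\max\{2,n/(\rho+l)\}$. Maximizing the functions that are $(\mu,\rho)$-solvable for some $\mu$ of order at most $l$ needs at least $\frac23\kappa_*^{\,l}-1$ evaluations in the worst case.
\item Let $n=rl$ with $r\ge2$, and let $f$ be promised to be $(\mu,\infty)$-solvable for some $\mu$ of order at most $l$. Finding one block of any such $\mu$ needs at least $\frac23\binom{n-1}{l-1}-1$ evaluations in the worst case.
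\end{enumerate}
\end{theorem}

\begin{proof}
In each construction a correct answer identifies a point of the set $Z$ from Lemma~\ref{lem:plant}. Counting this point as one more evaluation gives $(N+1)p\ge2/3$.

a. If $\kappa_*>2$, choose a uniform $l$-element set $B$. Let $Z$ consist of the points with $\gamma_B=1\ldots1$ and at most $\rho$ ones outside $B$. Put
\[
f_0(\gamma)=-|\gamma|,\qquad f(\gamma)=f_0(\gamma)+(l+1)\,\mathbb{I}\{\gamma\in Z\}.
\]
Take as blocks the single variables outside $B$, followed by $B$. Changing a one outside $B$ to zero always increases $f$. If there are at most $\rho$ ones outside $B$, then $1\ldots1$ is the only best assignment of $B$. So $f$ is $(\mu,\rho)$-solvable with maximum $\mathbf{1}_B\in Z$. A fixed point lies in $Z$ with probability at most $\binom{\rho+l}{l}/\binom nl\le\kappa_*^{-l}$.

If $\kappa_*=2$, fix $B$ of size $l$ and choose a uniform $c\in\{0,1\}^B$. Put $Z=\{\gamma:\gamma_B=c\}$, $f_0(\gamma)=-|\gamma_{X\setminus B}|$ and $f(\gamma)=f_0(\gamma)+\mathbb{I}\{\gamma\in Z\}$. With the same blocks $f$ is $(\mu,\infty)$-solvable, its maximum lies in $Z$, and $p=2^{-l}$.

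b. Choose a uniform partition into blocks of size $l$, and let $Z=\{\mathbf{1}_{X_1},\ldots,\mathbf{1}_{X_r}\}$. Put $f_0(0\ldots0)=l+\frac12$ and $f_0(\gamma)=|\gamma|$ at the other points. Let $f$ equal $l+\frac34$ on $Z$ and $f_0$ elsewhere. The unique maximum is $\alpha^*=1\ldots1$.

Let $\gamma[h_j]\ne\gamma$. If all ones of $\gamma$ lie in $X_j$, then $f(\gamma[h_j])=l+\frac34>f(\gamma)$. Otherwise $f(\gamma[h_j])\ge\max\{l,|\gamma|\}+1>f(\gamma)$. So $f$ is $(\mu,\infty)$-solvable.

A block $B$ of any admissible mapping has $1\le|B|\le l$ and $f(\mathbf{1}_B)>f(0\ldots0)$. This forces $\mathbf{1}_B\in Z$. Finally, $p=r/\binom nl=1/\binom{n-1}{l-1}$. \qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $1\le l\le n$, $0\le\rho\le\infty$ and $\kappa_*=\max\{2,n/(\rho+l)\}$. Let $N(n,l,\rho)$ be the least number of evaluations that suffices to maximize, with probability at least $2/3$, every function that is $(\mu,\rho)$-solvable for an unknown $\mu$ of order at most $l$. Then
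\[
\tfrac23\,\kappa_*^{\,l}-1\;\le\;N(n,l,\rho)\;\le\;2^{O(l)}\,\kappa_*^{\,l}\,n^2\log(2n).
\]
The problem can be solved in randomized time $\kappa_*^{O(l)}n^{O(1)}$. Hence it has a randomized polynomial-time black-box algorithm if and only if $\kappa_*^{\,l}$ is polynomially bounded in $n$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}a. If $\rho\ge4l$, then $1+\kappa\le3\kappa_*$, and the upper bounds follow from Theorems~\ref{th:query}, \ref{th:time} and \ref{th:opt}b.

If $\rho<4l$, make $n$ rounds. In each round take all $l$-element sets $B$ in turn and give $B$ a best assignment. Suppose that $X_1,\ldots,X_{j-1}$ are correct before such a move. Applying $h_1,\ldots,h_{j-1}$ in order after the move changes only variables of $B$, and any change would increase $f$. So these blocks remain correct. When $B\supseteq X_j$, the same argument with $h_1,\ldots,h_j$ shows that $X_j$ becomes correct. Thus $n$ rounds reach $\alpha^*$. They use at most $n\binom nl2^l\le n(2en/l)^l\le n(10e\kappa_*)^l$ comparisons. \qed
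\end{proof}

\section{Related Work (briefly)}

Merging mappings and hill climbing with random mappings come from \cite{Semenov}. The black-box model is treated in \cite{DJW}. For $l=1$, the $(\mu,\infty)$-solvable functions are, up to negating variables, the strictly monotone functions studied in \cite{Doerr}. For $\rho=\infty$, dominant patterns are known as autarkies \cite{BHT}. They underlie persistency techniques for explicitly given quadratic functions \cite{HHS,BHT}.

The search for suitable blocks is known as linkage learning. The closest earlier result that we know is due to Streeter \cite{Streeter}. It shows that $O(2^ln\log n)$ evaluations suffice for a \emph{sum} of functions of unknown disjoint blocks of size at most $l$. On that class his bound is smaller than ours. Linkage discovery for sums of functions of few variables is analyzed in \cite{HW,CJM}, and approximate additive partitions in \cite{BW}. Munetomo and Goldberg \cite{MG} detect linkage through changes in the ranking of assignments. Qiao and Gallagher \cite{QG} analyze optimal mixing on concatenated traps and on monotone combinations of block functions. They assume that the blocks are supplied, and name unknown structure as a direction for further work.

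These methods either receive the blocks or recover them from interactions between variables. In Example~\ref{ex:rich} all variables can interact, and Theorem~\ref{th:lower}b shows that recovering blocks is too expensive in general. For $(\mu,\infty)$-solvable functions we know of no earlier bound in which the exponent of $n$ is independent of $l$.

Several of our tools have classical sources. The elimination scheme follows the halving principle \cite{Littlestone}. Lemma~\ref{lem:pair} is similar in spirit to the use of random sets for disjointness of small sets \cite{Hastad}. The growth argument in Lemma~\ref{lem:color} is that of the perceptron theorem \cite{Novikoff}. Optimization over sparse polynomials with the Goldreich--Levin algorithm appears in \cite{GKK}. Identity \eqref{eq:identity} is a Boolean form of the alternating expansion of variance in \cite{HK}. Our contribution in Section~3 is to use this identity as a relaxation of dominance that can be solved efficiently.

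\section{Conclusion}

Suppose that one pass over unknown blocks of size at most $l$ maximizes a function and tolerates $\rho$ earlier mistakes. We showed that the cost of maximization is $\max\{2,n/(\rho+l)\}^l$, up to a factor $2^{O(l)}n^{O(1)}$. When $\rho=\Omega(n)$, comparisons alone give a running time polynomial in $n$ and $2^l$, as they would if the merging mapping were known.

The base $3$ is optimal for the dominance test of infinite radius. For maximization of $(\mu,\infty)$-solvable functions we have shown only that the best base lies between $2$ and $3$. The constant in the exponent of Theorem~\ref{th:time} is large and has not been optimized, and we make no claim about practical performance.

\end{document}
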